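# Reaching the Optimal Order with a Wrong Model and No Experiments: The Newsvendor with Concave Stock-Dependent Demand

Claude

*Autonomous unpublished manuscript*

**Abstract**

When stock affects demand, a newsvendor who ignores the effect can settle on a very poor order. Putting the effect into the model seems to be of little help: its form is unknown, experiments are costly, and myopic decisions are known to stop producing information about a slope. We study a decision maker who regresses demand linearly on the order, uses the empirical distribution of the residuals, and always places the order that is optimal for the fitted model. The slope is truncated so that the planned service level stays in a chosen interval. True demand is an unknown smooth function of the order, with suitably bounded slope, plus i.i.d. noise with finite variance and a positive, bounded, continuous density. Every order with a permitted service level is self-confirming. We prove that nevertheless, with probability one, the orders cannot converge to a point that violates the true first-order conditions. Suppose in addition that mean demand is concave and that the noise distribution function is concave above the lowest permitted service level. Then the orders converge with probability one to the true optimum among the orders with a permitted service level, however strongly mean demand is curved. No rate of convergence is claimed.

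## 1 Introduction

### 1.1 Orders that Affect Demand

Stock on display can attract customers, and scarcity can do the same. Lee, Homem-de-Mello and Kleywegt (2012) use the following problem to measure the cost of overlooking such effects.

**Newsvendor with Stock-Dependent Demand** A seller buys $q$ units at cost $c$, sells at price $r$, and salvages leftovers at value $v$, where $v<c<r$. If demand is $x$, the profit is $R(q,x)=(r-c)q-(r-v)(q-x)^+$. An order $q$ generates the demand $\mu(q)+Z$, where $Z$ has distribution function $F$. Let
$$\gamma:=\frac{r-c}{r-v},\qquad w(q):=q-\mu(q).$$
The *service level* of $q$, that is, the probability of meeting all demand, is $F(w(q))$. The true expected profit $\mathcal R(q):=\mathbb E[R(q,\mu(q)+Z)]$ satisfies
$$\mathcal R'(q)=(r-v)\big[\gamma-w'(q)F(w(q))\big].\tag{1}$$
As in Section 5 of Lee et al., orders and demands range over $\mathbb R$, and demand is observed in full.

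Their decision maker regards demand as exogenous and keeps ordering the $\gamma$-quantile of past demands. The fixed point of that process is the order $q^\bullet$ with $F(w(q^\bullet))=\gamma$. It misses the factor $w'$ in (1), and they show that it can earn an arbitrarily small fraction of the optimal profit.

### 1.2 Estimation with an Incorrect Model of the Dependence

Lee et al. close with three obstacles to repairing this error. The decision maker's own data may hardly reveal the dependence, deliberate variation of the orders may be too expensive, and the functional form of the dependence is unknown.

The smallest possible repair adds one parameter. The decision maker models demand as $bq+W$, where $W$ has an unspecified exogenous distribution. For $b<1-\gamma$, an order $q$ is optimal for this model exactly when
$$(1-b)\,q\ \text{ is a }\ \frac{\gamma}{1-b}\text{-quantile of }W.\tag{2}$$
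Thus the slope determines the planned service level $\gamma/(1-b)$.

This model is still wrong unless $\mu$ is affine. It also makes *every* order self-confirming. Given $q$, take $b=1-\gamma/F(w(q))$ and $W=\mu(q)-bq+Z$. The model then reproduces the demand distribution at $q$ exactly, and by (2) it recommends $q$.

### 1.3 Iterative Decision Process

The decision maker fixes service levels $0<p_-<p_+<1$ and sets $b_\pm:=1-\gamma/p_\pm$. The demand in period $k$ is $X_k=\mu(q_k)+Z_k$.

**Iterative decision process (IDP)**

Initialization: Place two fixed orders $q_1\ne q_2$ and observe $X_1,X_2$.

For $n=2,3,\dots$:

Step 1: Compute the least squares slope $\hat b_n$ of $X_1,\dots,X_n$ on $q_1,\dots,q_n$, with an intercept. Let $\tilde b_n$ be the point of $[b_-,b_+]$ nearest to $\hat b_n$.

Step 2: Estimate the distribution of $W$ by the empirical distribution of $X_k-\tilde b_nq_k$, $k\le n$.

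Step 3: Choose $q_{n+1}$ satisfying (2) for these estimates, and observe $X_{n+1}$.

Ties may be broken by any measurable rule based on the past. After initialization the IDP never experiments, randomizes, or discards data. With the slope frozen at zero it is the process of Lee et al.

### 1.4 Consequences of Myopic Learning

Cooper et al. (2006) showed that ignored dependence can make revenue management decisions spiral down. Lee et al. proved convergence of the empirical quantile process for finitely supported demand, under contraction or monotonicity conditions. The gap between a fixed point and the optimum reappears in performative prediction (Perdomo et al., 2020). Remedies proposed there use randomized deployments (Miller et al., 2021) or a supplied model of the response (Catalán, 2026).

Estimating the response while acting myopically has a poor record, even with a correct model. Lai and Robbins (1982) showed that the iterated least squares rule of Anderson and Taylor (1976) can converge to a wrong decision, and den Boer and Zwart (2014) proved the analogue for pricing; see also Keskin and Zeevi (2018). The strongest results we know are those of Kaji, Kandori and Yamamoto (2026a,b), for Gaussian linear regression with known variance. At almost every regular parameter, a smooth rule based on the posterior ends with a wrong slope with probability one. The same holds for optimal discounted policies.

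Positive results usually rely on an outside source of variation. Bastani et al. (2021) obtain it from random covariates. Besbes and Zeevi (2015), whose result is the closest to ours, show that a wrong linear model can lead to the optimal price. Their policy perturbs prices on purpose, and their theorem restricts the curvature of the true demand function.

### 1.5 Goals of the Paper

We show that the IDP overcomes all three obstacles in the long run.

Under regularity conditions on $\mu$ and $F$ (Assumptions 1 and 2), its orders accumulate unbounded dispersion and the noise in the estimated slope vanishes (Theorem 1). Hence any limit must satisfy the true first-order conditions on the set of orders with service level in $[p_-,p_+]$. The cause is the empirical distribution. Its random updates cannot be cancelled by those of the regression, and the feedback loop amplifies the difference.

If moreover $\mu$ is concave and $F$ is concave above its $p_-$-quantile (Assumption 3), then the orders converge with probability one to the true optimum on that set (Theorem 2). These shape conditions are of the same kind as those under which Lee et al. show that ignoring the dependence is arbitrarily bad.

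Section 2 collects stability estimates, and Section 3 proves the two theorems. Section 4 compares the limit with $q^\bullet$, and Section 5 discusses limitations. The Appendix contains the cited probability results and two auxiliary proofs.

## 2 Stability Estimates

### 2.1 Assumptions and Notation

**Assumption 1** *The $Z_k$ are i.i.d. with mean zero, finite variance, and a bounded, continuous, strictly positive density $f$.*

**Assumption 2** *The function $\mu$ has a locally Lipschitz derivative, and $2b_+-1<\inf\mu'\le\sup\mu'<1$.*

These two assumptions are in force throughout. If $\gamma\ge1/2$, then $b_+<1/2$, so every smooth nondecreasing contraction satisfies Assumption 2.

We work with the slope $\lambda=1-b$. Put $\lambda_-:=1-b_+$ and $\lambda_+:=1-b_-$, and let $\Pi$ be the projection onto $[\lambda_-,\lambda_+]$. Put $\hat\lambda_n:=1-\hat b_n$ and $\tilde\lambda_n:=\Pi(\hat\lambda_n)$. The slope that makes an order $x$ self-confirming is
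$$\Lambda(x):=\gamma/F(w(x)).$$
Its derivative is continuous and negative. The orders with service level in $[p_-,p_+]$ form an interval $Q=[q_-,q_+]$, with $\Lambda(q_\pm)=\lambda_\mp$.

Let $\mathcal F_n=\sigma(Z_1,\dots,Z_n)$, so that $q_{n+1}$ is $\mathcal F_n$-measurable. Write $\bar q_n,\bar w_n,\bar Z_n$ for the averages of $q_k,w(q_k),Z_k$ over $k\le n$, and set
$$u_n:=q_{n+1}-\bar q_n,\quad J_n:=\sum_{k\le n}(q_k-\bar q_n)^2,\quad h_n:=\frac{\log n}{n},\quad \rho_n:=\frac{(\log n)^{1/4}}{\sqrt n}.$$

Statements about sample paths hold with probability one, and estimates are asserted for large $n$. The letters $C$ and $\kappa$ denote positive constants. They may depend on the sample path and change from line to line, but they do not depend on the time index. Facts (A1)–(A6) are stated in the Appendix.

### 2.2 Stability of the Orders

**Lemma 1** *The sequence $\{q_n\}$ is bounded. On any path where $\tilde\lambda_n$ converges, so does $q_n$.*

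**Proof**

Let $\varphi_\lambda(s):=s-w(s)/\lambda$. By Assumption 2, $0<\inf w'\le\sup w'<2\lambda_-$. So the maps $\varphi_\lambda$, $\lambda\in[\lambda_-,\lambda_+]$, are contractions with a common factor $\vartheta<1$. By (2), $q_{n+1}$ is a $(\gamma/\tilde\lambda_n)$-quantile of the numbers
$$\varphi_{\tilde\lambda_n}(q_k)+Z_k/\tilde\lambda_n,\qquad k\le n.$$
The empirical quantiles of the $Z_k$ at levels in $[p_-,p_+]$ are bounded. Hence $|q_{n+1}|\le\vartheta\max_{k\le n}|q_k|+C$, which gives boundedness.

Suppose $\tilde\lambda_n\to\Lambda(x)$, and let $d:=\limsup|q_k-x|$. Given $\varepsilon>0$, all but boundedly many of the displayed numbers lie within $\vartheta d+\varepsilon$ of $\varphi_{\tilde\lambda_n}(x)+Z_k/\tilde\lambda_n$. Empirical quantiles of the $Z_k$ at levels tending to $F(w(x))$ converge to $w(x)$, and $\varphi_\lambda(x)+w(x)/\lambda=x$. Thus $d\le\vartheta d$, so $d=0$. □

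For $\theta\in\mathbb R^3$, let $t_k(\theta):=\theta_1w(q_k)+\theta_2q_k+\theta_3$, and define
$$\hat H_n(\theta):=\frac1n\sum_{k\le n}\mathbb I_{\{Z_k\le t_k(\theta)\}},\qquad H_n(\theta):=\frac1n\sum_{k\le n}F(t_k(\theta)),$$
$$d_n(\theta,\theta'):=\frac1n\sum_{k\le n}|t_k(\theta)-t_k(\theta')|.$$
We write $\hat H_n(\lambda,x)$ and $H_n(\lambda,x)$ when $t_k=w(q_k)+\lambda(x-q_k)$. We write $\hat F_n(z)$ for $\hat H_n$ when $t_k\equiv z$. The next lemma is proved in the Appendix.

**Lemma 2** *Uniformly on bounded sets, $\hat H_n-H_n\to0$ and*
$$|\hat H_n(\theta)-\hat H_n(\theta')|\le C\,[\,d_n(\theta,\theta')+h_n\,].\tag{3}$$

Step 3 says that $\hat H_n(\tilde\lambda_n,\cdot)$ crosses the level $\gamma/\tilde\lambda_n$ at $q_{n+1}$. By (3),
$$\hat H_n(\tilde\lambda_n,q_{n+1})=\gamma/\tilde\lambda_n+O(h_n).\tag{4}$$
Put $a_n(x):=\frac1n\sum_{k\le n}|q_k-x|$. A second use of (3) gives, for bounded $x$,
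$$|\gamma/\tilde\lambda_n-\hat F_n(w(x))|\le C\,[\,|q_{n+1}-x|+a_n(x)+h_n\,].\tag{5}$$
Taking $x=\bar q_n$ and using (A4), we obtain
$$|\tilde\lambda_n-\Lambda(\bar q_n)|\le C\,\big[\,|u_n|+\sqrt{J_n/n}+\rho_n\,\big].\tag{6}$$

### 2.3 Stability of the Regression

Let $\lambda_n$ be the least squares slope of the noise-free values $w(q_k)$ on $q_k$, $k\le n$. Its residual function is
$$e_n(x):=w(x)-\bar w_n-\lambda_n(x-\bar q_n).$$
Since $q_k-X_k=w(q_k)-Z_k$, we have $\hat\lambda_n=\lambda_n-N_n/J_n$, where $N_n:=\sum_{k\le n}(q_k-\bar q_n)Z_k$. With $g_n:=\frac n{n+1}u_n/J_{n+1}$, the usual updating formulas read
$$J_{n+1}=J_n+\tfrac n{n+1}u_n^2,\qquad N_{n+1}=N_n+\tfrac n{n+1}u_n(Z_{n+1}-\bar Z_n),\tag{7}$$
$$\lambda_{n+1}-\lambda_n=g_ne_n(q_{n+1}),\qquad \Delta_n:=\hat\lambda_{n+1}-\hat\lambda_n=g_n(\xi_n-Z_{n+1}).\tag{8}$$
Here $\xi_n:=w(q_{n+1})-\bar w_n-\hat\lambda_nu_n+\bar Z_n$, and both $g_n$ and $\xi_n$ are $\mathcal F_n$-measurable.

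By (7), $\sum_{n\ge2}g_n^2\le1/J_2$. Because $w'$ is locally Lipschitz,
$$|\bar w_n-w(\bar q_n)|\le CJ_n/n,\qquad |\xi_n|\le(C+|\hat\lambda_n|)|u_n|+CJ_n/n+|\bar Z_n|.\tag{9}$$

**Lemma 3** *Suppose $J_n\to\infty$, and let $m:=\liminf q_n$ and $M:=\limsup q_n$. Then $\lambda_n$ is bounded, $\lambda_{n+1}-\lambda_n\to0$, and every limit point of $\lambda_n$ lies in $w'([m,M])$. If $w$ is convex, then $\liminf e_n(M)\ge0$.*

**Proof**

By Jacobi's classical identity, the least squares line is the average of the chords of $w$ through $q_i$ and $q_j$, $i<j\le n$, with weights $(q_i-q_j)^2/(nJ_n)$. So $\lambda_n$ is bounded, and (8) shows that its increments vanish.

Given $\varepsilon>0$, choose $k_0$ such that $q_k\in[m-\varepsilon,M+\varepsilon]$ for $k>k_0$. The pairs with $i\le k_0$ have total weight $O(k_0/J_n)\to0$. Every other chord has slope in $w'([m-\varepsilon,M+\varepsilon])$. If $w$ is convex, its extension also lies below $w$ at $M+\varepsilon$. Let $\varepsilon\to0$. □

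## 3 Long-Run Behavior of the IDP

### 3.1 The Error in the Slope

Under adaptive designs, $J_n\to\infty$ does not imply $N_n/J_n\to0$. The general theory requires $J_n/\log n\to\infty$ (Lai and Wei, 1982), which is not available here. We use the structure of the IDP instead.

Our main tool is a discrete version of the local time argument for martingales. For $h>0$, let
$$V_h(y):=\int_0^y\arctan(t/h)\,dt,\qquad \Gamma_h(y,\delta):=V_h(y+\delta)-V_h(y)-V_h'(y)\delta.$$
Then $|V_h'|\le2$ and $V_h''(y)=h/(y^2+h^2)$, and $V_h(y)$ increases as $h$ decreases. If $t^2\le y^2+h^2$, then $(y+t)^2+h^2\le4(y^2+h^2)$. Taylor's formula therefore gives
$$\Gamma_h(y,\delta)\ \ge\ \frac h8\min\Big\{\frac{\delta^2}{y^2+h^2},\,1\Big\}.\tag{10}$$

The first lemma concerns the two orders at which the truncation could hold the process. Logarithmic growth of this kind is familiar from adaptive learning models (Christopeit and Massmann, 2010).

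**Lemma 4** *For $y\in\{q_-,q_+\}$ we have $K_n(y):=\sum_{k\le n}(q_k-y)^2\ge\kappa\log n$.*

**Proof**

Let $y=q_+$; the other case is symmetric. Since $\gamma/\tilde\lambda_n\le p_+=F(w(y))$, inequality (5) gives
$$\big(\hat F_n(w(y))-p_+\big)^+\le C\,[\,|q_{n+1}-y|+a_n(y)+h_n\,].$$
Square and sum over $n<n'$. By (A5), the left side is at least $\kappa\log n'$. By (A6), the right side is at most $C(K_{n'}(y)+1)$. □

The second lemma is proved in the Appendix by means of (10).

**Lemma 5** *Let $I$ be the set of $k\ge3$ with $|u_k|\le\rho_k$, $J_k\le(\log k)^3$ and $\hat\lambda_k\in[\lambda_-,\lambda_+]$. Then $\sum_{k\in I}\rho_k|u_k|<\infty$.*

Call a sequence *negligible* if, for each $\varepsilon>0$, its $n$th term is at most $\varepsilon J_n+C_\varepsilon$ in absolute value.

**Proposition 1** *The sequence $N_n$ is negligible. If $\sup_nJ_n<\infty$, then $\sum_k|u_k\bar Z_k|<\infty$.*

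**Proof**

Call $k$ a *boundary time* if $|u_k|\le\rho_k$ and $\hat\lambda_k\notin[\lambda_-,\lambda_+]$. Let $B_n$ be the sum of $|u_k\bar Z_k|$ over the times $k<n$ that are not boundary times. We have $\bar Z_k=o(\rho_k)$ by (A4), and $\sum_{k<n}u_k^2\le2J_n$ by (7). The terms of $B_n$ with $k\ge3$ are of three kinds.

- If $|u_k|>\rho_k$, then $|u_k\bar Z_k|=o(u_k^2)$.
- Among the times with $|u_k|\le\rho_k$ and $J_k>(\log k)^3$, let $k'$ be the last one before $n$. These times contribute at most $C\sum_{k\le k'}\rho_k^2\le C(\log k')^{3/2}\le C\sqrt{J_n}$.
- The remaining times belong to $I$, and contribute a finite total by Lemma 5.

Hence $B_n$ is negligible. By (A1), so is $S_n:=\sum_{k<n}\frac k{k+1}u_kZ_{k+1}$.

At a boundary time $k$ we have $\tilde\lambda_k=\Lambda(y)$ for some $y\in\{q_-,q_+\}$. By (6),
$$K_k(y)=J_k+k(\bar q_k-y)^2\le C\big(J_k+\sqrt{\log k}\big).$$
With Lemma 4, this shows that large boundary times satisfy
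$$\kappa\log k\le K_k(y)\le CJ_k.\tag{11}$$
Now write $N_k=\sum_{i\le k}(q_i-y)Z_i-k(\bar q_k-y)\bar Z_k$. The first term is $o(K_k(y))$ by (A1). The second is $O\big(\sqrt{K_k(y)}\,(\log k)^{1/4}\big)$. So $N_k=o(J_k)$ along boundary times.

For general $n$, let $k$ be the last boundary time before $n$, or $k=1$ if there is none. By (7),
$$|N_n|\le|N_k|+|S_n|+|S_k|+|u_k\bar Z_k|+B_n.$$
This proves the first claim. If $J_n$ is bounded, then (11) allows only finitely many boundary times, and $B_n$ is bounded. This proves the second. □

### 3.2 The Role of the Empirical Distribution

Learning about the slope stops if $\sum u_n^2<\infty$. For this to happen, the planned service level $\gamma/\hat\lambda_n$ must closely track the empirical service level of the average order. A new observation moves the first by a multiple of $Z_{n+1}$, and the second by a multiple of an indicator of $Z_{n+1}$. The two movements cannot cancel.

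**Theorem 1** *Under Assumptions 1 and 2, with probability one, $J_n\to\infty$ and $\hat\lambda_n-\lambda_n\to0$.*

**Proof**

By Proposition 1, it suffices to show that $E:=\{\sup_nJ_n<\infty\}$ is a null event. The processes $x_n,G_n,D_n,\eta_n$ below are defined everywhere and are adapted. The estimates are made on $E$.

**1. The truncation is eventually inactive.** On $E$ we have $\sum u_n^2<\infty$. So $\bar q_n$ has finite total variation $\sum|u_n|/(n+1)$, and converges to some $q_\infty$. Fatou's lemma gives $\sum(q_k-q_\infty)^2<\infty$, so $q_\infty\ne q_\pm$ by Lemma 4. By (6), $\tilde\lambda_n\to\Lambda(q_\infty)\in(\lambda_-,\lambda_+)$. Thus $\hat\lambda_n=\tilde\lambda_n$ for large $n$.

By (9) and Proposition 1, $\sum|g_n\xi_n|<\infty$. Since $\mathbb E\sum g_n^2Z_{n+1}^2<\infty$, also $\sum\Delta_n^2<\infty$.

**2. The tracking error.** We follow $\bar q_n$ with a sequence that makes no small jumps. Let $x_2:=\bar q_2$. Let $x_{n+1}:=\bar q_{n+1}$ if $|\bar q_{n+1}-x_n|>h_{n+1}$, and $x_{n+1}:=x_n$ otherwise. Then $|x_n-\bar q_n|\le h_n$ and $\sum|x_{n+1}-x_n|<\infty$. Also $a_n(x_n)\le Cn^{-1/2}$. Define
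$$G_n:=\hat H_n(\Lambda(x_n),x_n),\qquad D_n:=\hat\lambda_nG_n-\gamma.$$
By (6), the $d_n$-distance between the arguments $(\hat\lambda_n,q_{n+1})$ and $(\Lambda(x_n),x_n)$ is at most
$$\hat\lambda_n|q_{n+1}-x_n|+|\hat\lambda_n-\Lambda(x_n)|\,a_n(x_n)\le C(|u_n|+h_n)+C(|u_n|+\rho_n)n^{-1/2}.$$
Hence (3) and (4) give
$$|D_n|\le C(|u_n|+h_n).\tag{12}$$

**3. The increments of $D_n$.** Let $z_n:=w(q_{n+1})+\Lambda(x_n)(x_n-q_{n+1})$. Every nonzero jump $|x_{n+1}-x_n|$ exceeds $h_{n+1}$, so (3) yields
$$G_{n+1}-G_n=\frac{\mathbb I_{\{Z_{n+1}\le z_n\}}-G_n}{n+1}+O(|x_{n+1}-x_n|).$$
By (3) and (A4), $G_n=F(w(x_n))+O(\rho_n)$. Thus $G_n\ge\kappa$ and $|G_n-F(z_n)|\le C(|u_n|+\rho_n)$. The last bound is summable after division by $n$.

Now expand
$$D_{n+1}-D_n=G_n\Delta_n+\hat\lambda_n(G_{n+1}-G_n)+\Delta_n(G_{n+1}-G_n).$$
The last term is absolutely summable by the Cauchy–Schwarz inequality. Therefore $D_{n+1}=D_n+\eta_{n+1}+\zeta_{n+1}$, where $\sum|\zeta_n|<\infty$ and
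$$\eta_{n+1}:=-\alpha_nZ_{n+1}+\beta_n\big(\mathbb I_{\{Z_{n+1}\le z_n\}}-F(z_n)\big),\qquad \alpha_n:=G_ng_n,\quad\beta_n:=\frac{\hat\lambda_n}{n+1}.$$
Moreover $|\alpha_n|\ge\kappa|u_n|$, $\beta_n\ge\kappa/n$, and $\sum(\alpha_n^2+\beta_n^2)<\infty$.

Since $h_n$ decreases for $n\ge3$,
$$V_{h_{n+1}}(D_{n+1})\ge V_{h_n}(D_n)+V'_{h_n}(D_n)\eta_{n+1}+\Gamma_{h_n}(D_n,\eta_{n+1})-2|\zeta_{n+1}|.$$
The left side tends to zero by (12), and $\sum V'_{h_n}(D_n)\eta_{n+1}$ converges by (A1). Consequently
$$\sum_n\Gamma_{h_n}(D_n,\eta_{n+1})<\infty\quad\text{on }E.\tag{13}$$

**4. The two parts of $\eta_{n+1}$ do not cancel.** Put $\varepsilon_n:=F(z_n)/(2|z_n|+2)$, and define an event $A_{n+1}$ as follows.

- If $|\alpha_n|\ge\varepsilon_n|\beta_n|$, let $A_{n+1}:=\{Z_{n+1}\ge1+1/\varepsilon_n\}$. On this event $|\eta_{n+1}|\ge|\alpha_n|$.
- Otherwise let $A_{n+1}:=\{z_n<Z_{n+1}\le z_n+1\}$. On this event $|\eta_{n+1}|\ge|\beta_n|F(z_n)/2$.

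The sequence $z_n$ is bounded. So $\mathbb P(A_{n+1}\mid\mathcal F_n)\ge\kappa$, and in both cases $|\eta_{n+1}|\ge\kappa(|u_n|+1/n)$ on $A_{n+1}$. By (10) and (12),
$$\Gamma_{h_n}(D_n,\eta_{n+1})\ \ge\ \kappa h_n\Big(\frac{|u_n|+1/n}{|u_n|+h_n}\Big)^2\mathbb I_{A_{n+1}}\ \ge\ \frac{\kappa\,\mathbb I_{A_{n+1}}}{n\log n}.$$
Because $\sum1/(n\log n)=\infty$, fact (A2) shows that the right side has an infinite sum. This contradicts (13), so $\mathbb P(E)=0$. □

**Corollary 1** *Under Assumptions 1 and 2, the following holds with probability one. If $q_n\to x$, then $\hat b_n\to\mu'(x)$, $x\in Q$, and $\mathcal R'(x)(q-x)\le0$ for all $q\in Q$. If $\mu$ is affine, then $q_n$ does converge.*

**Proof**

If $q_n\to x$, Theorem 1 and Lemma 3 give $\hat\lambda_n\to w'(x)$. By (6), $\Lambda(x)=\Pi(w'(x))$, so $x\in Q$. By (1), $\mathcal R'(x)$ has the sign of $\Lambda(x)-w'(x)$. This can be positive only if $\Lambda(x)=\lambda_-$, that is, $x=q_+$. It can be negative only if $x=q_-$.

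If $\mu$ is affine, then $\lambda_n$ is constant. So $\tilde\lambda_n$ converges, and Lemma 1 applies. □

### 3.3 The Concave Case

When $\mu$ is curved, the fitted slope averages chords over past orders, and the residuals mix noise with modeling error. It remains to exclude persistent oscillation.

**Assumption 3** *The function $\mu$ is concave, and $F$ is concave on $[F^{-1}(p_-),\infty)$.*

The condition on $F$ holds for every symmetric unimodal density if $p_-\ge1/2$.

For the rest of this section, impose Assumption 3, so that $w$ is convex. Fix a sample path on which the preceding results hold. The argument is now deterministic, and examines how the orders could approach $M=\limsup q_n$. Let
$$\ell_n:=\Pi(\lambda_n),\qquad L:=\Lambda(M),\qquad \Theta_n(\lambda,x):=\lambda H_n(\lambda,x)-\gamma,\qquad T_n:=\Theta_n(\ell_n,M).$$
By (4), Lemma 2 and Theorem 1,
$$\Theta_n(\ell_n,q_{n+1})\to0.\tag{14}$$
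For $\lambda\in[\lambda_-,\lambda_+]$ and bounded $x$ we have $\kappa\le\partial_x\Theta_n\le C$. Also $q_{n+1}\le M+o(1)$. Hence
$$\kappa|M-q_{n+1}|-o(1)\le T_n\le C|M-q_{n+1}|+o(1).\tag{15}$$

**Lemma 6** *We have*
$$T_n\le F(w(M))(\ell_n-L)+C(\lambda_--\lambda_n)^++o(1).\tag{16}$$
*If $\ell_n$ does not converge, then $\liminf\ell_n\ge L$.*

**Proof**

Let $z:=F^{-1}(p_-)$ and $m=\liminf q_n$. We first show that
$$w(s)+\lambda(M-s)\ge z\qquad\text{for all }s\in[m,M],\ \lambda\ge\lambda_-.\tag{17}$$
Apply (14) along a subsequence with $q_{n+1}\to m$. Since $\gamma/\ell_n\ge p_-$, the maximum of $w(s)-\lambda_-(s-m)$ over $[m,M]$ is at least $z$. By convexity, this maximum is attained at an endpoint.

If it is attained at $m$, then $w(m)\ge z$, and (17) follows. If it is attained at $M$, then $w'<2\lambda_-$ gives
$$w(s)+\lambda(M-s)\ge w(M)-\lambda_-(M-s)\ge z.$$

Projecting each $q_k$ onto $[m,M]$ changes the averages below by $o(1)$. So (17) allows us to use Jensen's inequality:
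$$H_n(\ell_n,M)\le F\big(\bar w_n+\ell_n(M-\bar q_n)\big)+o(1).$$
The argument of $F$ equals $w(M)-e_n(M)+(\ell_n-\lambda_n)(M-\bar q_n)$. By Lemma 3 and $\bar q_n\le M+o(1)$, it is at most $w(M)+C(\lambda_--\lambda_n)^++o(1)$. Since $\gamma=LF(w(M))$, this proves (16).

The last claim is trivial if $L\le\lambda_-$, so suppose $L>\lambda_-$. By (15) and (16), $\lambda_-$ is not a limit point of $\lambda_n$. The increments of $\lambda_n$ vanish, so $\lambda_n$ eventually stays on one side of $\lambda_-$. It cannot stay below, because $\ell_n$ would then converge. So it stays above, and (15) and (16) give the claim. □

**Lemma 7** *Suppose $\ell_n$ does not converge. Along any subsequence with $q_{n+1}\to M$, we have $\bar q_n\to M$ and $\ell_n\to L$.*

**Proof**

Fix $\varepsilon>0$.

**1.** We claim that there is a $\delta\in(0,\varepsilon/2)$ such that, for large $n$,
$$\bar q_n\le M-\varepsilon,\quad |q_{n+1}-M|\le\delta,\quad J_n\le\delta n\quad\Longrightarrow\quad e_n(q_{n+1})\ge0.\tag{18}$$
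Otherwise there is a subsequence with $e_n(q_{n+1})<0$ along which
$$\bar q_n\to y<M,\qquad q_{n+1}\to M,\qquad J_n/n\to0,\qquad \lambda_n\to\lambda'.$$
Along it $\sum_{i\le n}(q_i-y)^2=o(n)$. So (14) gives $\Pi(\lambda')F\big(w(y)+\Pi(\lambda')(M-y)\big)=\gamma$, and hence $\Pi(\lambda')<\Lambda(y)$.

We can also choose times $k\in[n/2,n)$ with $q_{k+1}\to y$. Passing to a further subsequence, let $\lambda_k\to\lambda''$. At these times (14) gives $\Pi(\lambda'')=\Lambda(y)$. Since $\Pi$ is nondecreasing, $\lambda''>\lambda'$. By Lemma 3,
$$\lim e_n(q_{n+1})=w(M)-w(y)-\lambda'(M-y)>w(M)-w(y)-\lambda''(M-y)=\lim e_k(M)\ge0.$$
This contradiction proves (18).

**2.** Consider large $n$ with $\bar q_n\le M-\varepsilon$ and $|q_{n+1}-M|\le\delta$. Then $g_n>0$. If $J_n\le\delta n$, then $\lambda_{n+1}\ge\lambda_n$ by (8) and (18). Otherwise $g_n\le C/n$, and Lemma 3 gives $e_n(q_{n+1})\ge-C|M-q_{n+1}|-o(1)$. In both cases,
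$$(\ell_n-\ell_{n+1})^+\le\frac Cn\big(|M-q_{n+1}|+o(1)\big).$$

For every $n$ we have the identity
$$T_{n+1}-T_n=\Theta_{n+1}(\ell_{n+1},M)-\Theta_{n+1}(\ell_n,M)+\frac{\ell_nF\big(w(q_{n+1})+\ell_n(M-q_{n+1})\big)-\gamma-T_n}{n+1}.$$
The derivative $\partial_\lambda\Theta_n(\lambda,M)$ equals $H_n(\lambda,M)$ plus an average of terms $\lambda f(\cdot)(M-q_k)$. The first part is at least $\kappa$ and the second is at least $-o(1)$. So the derivative lies in $[0,C]$ for large $n$. In particular, $T_{n+1}-T_n\to0$ along the whole sequence.

By Lemma 6, $\ell_nF(w(M))-\gamma\ge-o(1)$. Using (15), we get $T_{n+1}-T_n\ge-\frac Cn(T_n+o(1))$ at the times under consideration. Thus, for every $\tau>0$ and all sufficiently large such times,
$$T_{n+1}+\tau\ge(1-C/n)(T_n+\tau),\tag{19}$$
where $C$ does not depend on $\tau$.

**3.** Suppose $q_{n+1}\to M$ along a subsequence on which $\bar q_n\le M-\varepsilon$. Let $k=k(n)$ be the last time before $n$ with $|q_{k+1}-M|>\delta$, or $k=1$ if there is none. The orders $q_{k+2},\dots,q_{n+1}$ all exceed $M-\varepsilon/2$. This has two consequences. First, $n/k$ is bounded, so $k\to\infty$. Second, $\bar q_i\le M-\varepsilon$ for $k<i\le n$, since an average above $M-\varepsilon$ would have stayed above it.

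So (19) applies at all times $i$ with $k<i<n$, and the product of the factors $1-C/i$ is bounded away from zero. By (15), $T_{k+1}=T_k+o(1)\ge\kappa\delta-o(1)$. Hence $\liminf(T_n+\tau)$ along the subsequence is at least a positive constant independent of $\tau$. This is impossible, because $T_n\to0$ by (15).

Since $\varepsilon$ was arbitrary, $\bar q_n\to M$ along any subsequence with $q_{n+1}\to M$. As $M=\limsup q_k$, this implies $a_n(M)\to0$ along it. Then (14) gives $\ell_n\to L$. □

**Theorem 2** *Under Assumptions 1–3, the orders $q_n$ converge with probability one to the unique maximizer $q^\circ$ of the true expected profit $\mathcal R$ over $Q$, and $\hat b_n\to\mu'(q^\circ)$. In particular, if $\mathcal R$ has an unconstrained maximizer $q^*$ with service level in $[p_-,p_+]$, then $q_n\to q^*$.*

**Proof**

By (1), $\mathcal R$ is strictly concave. By Theorem 1, Lemma 1 and Corollary 1, it suffices to show that $\ell_n$ converges. Suppose it does not.

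Lemmas 6 and 7 give $\liminf\ell_n=L\in[\lambda_-,\lambda_+)$. With Lemma 3,
$$\liminf\lambda_n\le L<\limsup\lambda_n\le w'(M).$$
By (15) and (16), there is a constant $C_1$ such that
$$|q_{n+1}-M|\le C_1|\lambda_n-L|+o(1).\tag{20}$$
Choose $\eta>0$ so small that $L+\eta<\limsup\lambda_n$ and $w'\ge L+\eta$ on $[M-2C_1\eta,\infty)$.

The increments of $\lambda_n$ vanish. So there are times $k_j<n_j$, with $k_j\to\infty$, such that
$$\lambda_{k_j}\to L+\eta,\qquad\lambda_{n_j}\to L,\qquad \lambda_i\in[L,L+\eta]\ \text{ for }k_j<i<n_j.$$
We drop the subscript $j$. By (20), $q_{n+1}\to M$, and eventually $q_i\ge M-2C_1\eta$ for all $k<i\le n$. By Lemma 7, $x:=\bar q_n\to M$.

Since $x$ is the average of $q_1,\dots,q_n$,
$$\lambda_n\sum_{i\le n}(q_i-x)^2=\sum_{i\le n}(q_i-x)\big(w(q_i)-w(x)\big).\tag{21}$$
By the choice of $\eta$, each term on the right with $i>k$ is at least $(L+\eta)(q_i-x)^2$. For the earlier terms, put $U:=x-\bar q_k$. Direct expansion gives
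$$\sum_{i\le k}(q_i-x)\big(w(q_i)-w(x)\big)=\lambda_k\sum_{i\le k}(q_i-x)^2+kUe_k(x),$$
and $\sum_{i\le k}(q_i-x)^2=J_k+kU^2$.

Pass to a subsequence on which $U$ converges; the limit is nonnegative. We claim that
$$Ue_k(x)\ge-o(1)\,(J_k/k+U^2).$$
If the limit is positive, this follows from $\liminf e_k(M)\ge0$. If it is zero, then $\bar q_k\to M$, and (9) gives
$$Ue_k(x)\ge\big(w'(M)-\lambda_k-o(1)\big)U^2-C|U|J_k/k.$$
This suffices, because $w'(M)>L+\eta=\lim\lambda_k$.

Hence the right side of (21) is at least $(L+\eta-o(1))\sum_{i\le n}(q_i-x)^2$. This contradicts $\lambda_n\to L$. □

**Remark:** No bound on the size of $\mu''$ was needed. The true slope may also lie outside $[b_-,b_+]$ at orders that the process visits.

## 4 The Limit Order vs. the Order That Ignores the Dependence

**Proposition 2** *Under Assumptions 1–3, with probability one,*
$$\frac1n\sum_{k\le n}R(q_k,X_k)\to\max_{q\in Q}\mathcal R(q).$$
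*If $p_-<\gamma<p_+$, this limit is at least $\mathcal R(q^\bullet)$, and it is strictly larger unless $\mu'(q^\bullet)=0$.*

**Proof**

The differences $R(q_k,X_k)-\mathcal R(q_k)$ are martingale differences with bounded conditional variance. So the first claim follows from (A1) and Theorem 2. If $p_-<\gamma<p_+$, then $q^\bullet$ is interior to $Q$, and (1) gives $\mathcal R'(q^\bullet)=(r-c)\mu'(q^\bullet)$. □

The gain can be arbitrarily large, as a version of the square root example of Lee et al. shows. Let $Z$ be standard normal and $\gamma>1/2$. Let $\mu(q)=\sqrt q$ for $q\ge1$ and $\mu(q)=(q+1)/2$ for $q<1$. Take $p_-=1/2$, and take $p_+$ to be at least the service level of $q^*$. Assumptions 1–3 hold, so $q_n\to q^*$. We have
$$\frac{\mathcal R(q)}{r-v}=\mu(q)-(1-\gamma)q-\mathbb E(Z-w(q))^+ .$$
Evaluating this at $q=1/(4(1-\gamma)^2)$, and using $1\le q^\bullet\le1+2F^{-1}(\gamma)$, gives
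$$\frac{\mathcal R(q^*)}{r-v}\ge\frac1{4(1-\gamma)}-1,\qquad \frac{\mathcal R(q^\bullet)}{r-v}=O\Big(\log^{1/4}\frac1{1-\gamma}\Big).$$
Thus $\mathcal R(q^\bullet)/\mathcal R(q^*)\to0$ as $\gamma\to1$. In this extreme regime $p_+$ has to be very close to one.

## 5 Conclusions

In the concave setting of Theorem 2, the decision maker can remove the long-run cost of the modeling error without knowing the form of the dependence and without experiments. One linear term, combined with the empirical distribution, is enough. The enlarged model has a continuum of self-confirming orders, so an equilibrium analysis cannot predict this outcome. The selection is made by the sampling fluctuations of the empirical distribution. This is consistent with Kaji et al. (2026a), whose rules use the data only through the posterior of the two regression coefficients.

The results have three limitations. First, they are asymptotic. The proof of Theorem 1 rests on the divergence of $\sum1/(n\log n)$, so learning may be very slow, and experiments may still pay over any practical horizon. Second, the order is assumed only to shift the demand distribution, and demand is not censored. Third, the orders themselves are unconstrained, whereas a binding constraint could freeze them, as in Lai and Robbins (1982). We do not know whether convergence can fail when Assumption 3 is dropped.

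# Appendix

## A–1 General Results from Probability

The following results are standard. For (A1) and (A2), see Hall and Heyde (1980, Chapter 2). Statements about sample paths hold with probability one.

**(A1)** Let $Y_k$ be martingale differences with uniformly bounded conditional variances, and let $s_k$ be $\mathcal F_{k-1}$-measurable. Then $\sum_{k\le n}s_kY_k$ converges on $\{\sum s_k^2<\infty\}$, and is $o(\sum_{k\le n}s_k^2)$ on the complement.

**(A2)** If the $Y_k$ are adapted, nonnegative and uniformly bounded, then $\sum Y_k<\infty$ if and only if $\sum\mathbb E[Y_k\mid\mathcal F_{k-1}]<\infty$.

**(A3)** (Freedman, 1975) Let $S$ be a finite sum of martingale differences bounded in absolute value by $2$, with total conditional variance $\Sigma$. Then, for $a,s>0$,
$$\mathbb P(|S|\ge a,\ \Sigma\le s)\le2\exp\big(-a^2/(2s+4a)\big).$$

**(A4)** (Laws of the iterated logarithm; Chung, 1949) Both $|\bar Z_n|$ and $\sup_z|\hat F_n(z)-F(z)|$ are $O(\sqrt{\log\log n/n})$, and hence $o(\rho_n)$.

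**(A5)** (Almost sure central limit theorem; Lacey and Philipp, 1990) For fixed $z$ and either choice of sign,
$$\frac1{\log n}\sum_{k\le n}\frac1k\,\mathbb I_{\{\pm\sqrt k(\hat F_k(z)-F(z))>1\}}$$
converges to a positive constant.

**(A6)** (Hardy's inequality) For nonnegative $s_i$, $\ \sum_{k\le n}\big(\frac1k\sum_{i\le k}s_i\big)^2\le4\sum_{i\le n}s_i^2$.

## A–2 Auxiliary Proofs

**Proof of Lemma 2**

Consider the grid $n^{-1}\mathbb Z^3\cap[-n,n]^3$, which contains $O(n^{12})$ pairs of points. For one such pair, let
$$S:=n(\hat H_n-H_n)(\theta)-n(\hat H_n-H_n)(\theta').$$
This is a sum of martingale differences bounded by $2$. Its total conditional variance is at most $\min\{n,\ n\,d_n(\theta,\theta')\sup f\}$.

Apply (A3) for every pair and every integer $s\in[1,n]$, with $a=200(\sqrt{s\log n}+\log n)$. Each probability is at most $2n^{-25}$. By the Borel–Cantelli lemma, for large $n$ all grid pairs satisfy
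$$|(\hat H_n-H_n)(\theta)-(\hat H_n-H_n)(\theta')|\le C\big(\sqrt{h_n\,d_n(\theta,\theta')}+h_n\big).\tag{22}$$

The $q_k$ are bounded by Lemma 1. So each $\theta$ in a bounded set has grid points $\theta^\pm$ with
$$t_k(\theta^-)\le t_k(\theta)\le t_k(\theta^+)\le t_k(\theta^-)+C/n\quad\text{for all }k.$$
Monotonicity of the indicators and boundedness of $f$ then extend (22) to all points of the bounded set.

Since $|H_n(\theta)-H_n(\theta')|\le d_n(\theta,\theta')\sup f$, inequality (3) follows. Taking $\theta'=0$ in (22) and using $\hat F_n(0)\to F(0)$ gives the uniform convergence. □

**Proof of Lemma 5**

By (7), (A1), (A4) and the Cauchy–Schwarz inequality, $|N_n|\le CJ_n+C\sqrt{J_n}(\log n)^{3/4}$. The slopes $\lambda_n$ are averages of chord slopes of $w$, so they are bounded. Hence $|\hat\lambda_n|\le C\log n$.

Let $\mathcal B_j:=\{k:2^j\le k<2^{j+1},\ J_{k+1}\le j^4\}$. This is an initial segment of a dyadic block, and the event $\{k\in\mathcal B_j\}$ belongs to $\mathcal F_k$. For large $j$, it contains all points of $I$ in that block. Moreover,
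$$\sum_{\mathcal B_j}u_k^2\le2j^4,\qquad \sum_{\mathcal B_j}|u_k|\le Cj^22^{j/2}.$$
With (9), these bounds give $\sum_{\mathcal B_j}|g_k\xi_k|\le Cj^5$.

Put $h:=2^{-j/3}$ and $y_k:=\hat\lambda_k-\Lambda(\bar q_{2^j})$. Because $\sum g_k^2\le1/J_2$, the martingale sums
$$\sum_{\mathcal B_j}g_kZ_{k+1}\qquad\text{and}\qquad\sum_{\mathcal B_j}V_h'(y_k)g_kZ_{k+1}$$
have second moments bounded in $j$. By Chebyshev's inequality and the Borel–Cantelli lemma, both are eventually at most $j$ in absolute value. Telescoping $V_h(y_k)$ and using (8), we get
$$\sum_{\mathcal B_j}\Gamma_h(y_k,\Delta_k)\le2\Big|\sum_{\mathcal B_j}\Delta_k\Big|+\Big|\sum_{\mathcal B_j}V_h'(y_k)\Delta_k\Big|\le Cj^5.\tag{23}$$

Let $k\in I\cap\mathcal B_j$, with $j$ large. Then $\hat\lambda_k=\tilde\lambda_k$ and $|\bar q_k-\bar q_{2^j}|\le Cj^22^{-j/2}$. So (6) gives $|y_k|\le h$. Also $|u_k|\le h$, and $|\xi_k|\le1/2$ by (9). If $|Z_{k+1}|\ge1$, it follows that $|\Delta_k|\ge|u_k|/(4j^4)$, and (10) gives
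$$\Gamma_h(y_k,\Delta_k)\ge\kappa\,u_k^2/(j^8h).$$
All terms on the left of (23) are nonnegative. Therefore
$$\sum_{k\in I\cap\mathcal B_j}u_k^2\,\mathbb I_{\{|Z_{k+1}|\ge1\}}\le Cj^{13}2^{-j/3}.$$

The sum of $\rho_k^2$ over the block is at most $C\sqrt j$. Applying the Cauchy–Schwarz inequality and summing over $j$ gives
$$\sum_{k\in I}\rho_k|u_k|\,\mathbb I_{\{|Z_{k+1}|\ge1\}}<\infty.$$
These terms are uniformly bounded, $\{k\in I\}\in\mathcal F_k$, and $\mathbb P(|Z_1|\ge1)>0$. So (A2) removes the indicator. □
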